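# Exact conditions on decreasing step sizes in second-order projection methods for paramonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Hai solve continuous paramonotone variational inequalities in $\mathbb R^d$ by an inertial projection algorithm with relaxation $\xi$ and step $\beta_0$, assuming $\sum\xi\beta_0=\infty$ and $\sum\xi\beta_0^2<\infty$. Under their remaining assumptions, we prove that for steps decreasing to zero both conditions are necessary for convergence on all such problems. The counterexamples live on the unit cube of $\mathbb R^3$.

The dimension and the monotonicity of the steps both matter. On compact planar sets, with vanishing steps, the second condition can be weakened to $\sum(\xi\beta_0)^2<\infty$. There are also non-monotone vanishing steps that violate it and still solve every problem in every finite dimension.

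For the associated second-order dynamical system, with smooth, slowly varying coefficients and a nonincreasing step, the analogous integral conditions are necessary for convergence of all $C^2$ trajectories. This holds whether the smoothing coefficient is identically zero or everywhere positive.

## 1. Introduction

### 1.1. Variational inequality

Given a nonempty closed convex set $\Omega\subset\mathbb R^d$ and an operator $U:\Omega\to\mathbb R^d$, we look for a point of
$$\operatorname{Sol}(U,\Omega)=\{x\in\Omega:\langle U(x),a-x\rangle\ge0\ \ \forall a\in\Omega\}.$$
We call the problem *admissible* if this set is nonempty and $U$ is continuous and paramonotone. Write $\hat U=U/\max\{1,\|U\|\}$.

For admissible problems, Hai and Hai [5] introduced the dynamical system
$$u=x+\lambda x',\qquad y=P_\Omega\big(u-\alpha_0\hat U(u)\big),\qquad x''+\alpha_1x'=\delta(y-x),\tag{1.1}$$
whose coefficients depend on time, and the algorithm
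$$\begin{cases}u(n)=z(n)+\eta(n)[z(n)-z(n-1)],\\ w(n)=P_\Omega\big(u(n)-\beta_0(n)\hat U(u(n))\big),\\ z(n+1)=[2-\beta_1(n)-\xi(n)]z(n)+[\beta_1(n)-1]z(n-1)+\xi(n)w(n),\end{cases}\tag{1.2}$$
started from $z(0),z(1)\in\Omega$. Under structural conditions, recalled below as Assumptions A and B, they proved convergence to a solution when, respectively,
$$\int^\infty\delta\alpha_0=\infty,\qquad\int^\infty\delta\alpha_0^2<\infty,\tag{1.3}$$
$$\sum\xi(n)\beta_0(n)=\infty,\qquad\sum\xi(n)\beta_0(n)^2<\infty.\tag{1.4}$$

The second condition in (1.4) looks wasteful. If $\Omega=\mathbb R^d$, $\beta_1=1$ and $\eta=0$, then (1.2) is the direct method of [3] with step $\xi\beta_0$, for which $\sum(\xi\beta_0)^2<\infty$ is enough. In continuous time there is no discretization error, so one might also hope that the smoothing term $\lambda x'$ makes the second condition in (1.3) superfluous.

We show that both expectations fail in general, and we identify two situations in which an improvement is possible.

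1. Under Assumption B, if $\beta_0$ decreases to zero, then (1.2) solves all admissible problems **if and only if** (1.4) holds. Problems on $[0,1]^3$ already force this, and nothing further is assumed about $\xi,\beta_1,\eta$ (Theorem 4.1).
2. Dimension three is the smallest possible for such compact examples. On compact planar sets, Assumption B together with $\beta_0\to0$, $\sum\xi\beta_0=\infty$ and $\sum(\xi\beta_0)^2<\infty$ gives convergence (Theorem 4.2).
3. Monotonicity of $\beta_0$ cannot be dropped. There are coefficients with $\beta_0\to0$ and $\sum\xi\beta_0^2=\infty$ that solve all admissible problems in all dimensions (Theorem 4.3).
4. Under Assumption A and the regularity Assumption C, all $C^2$ trajectories of (1.1), from all initial times, solve all admissible problems **if and only if** (1.3) holds (Theorem 3.2 and Corollary 3.3).

The obstruction comes from the projection. Near an edge of $\Omega$ made of solutions, every projected point $w(n)$ can stay at a distance of order $\beta_0(n)$ from the edge. Averaging such points does not bring them closer, however small $\xi$ is. At that distance, monotonicity permits a drift of order $\xi\beta_0^2$ along the edge.

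### 1.2. Related works

Sufficient conditions for paramonotone problems were given by Bello Cruz and Iusem [3] for the direct method, by Hai [6] for a first-order system, and in [5], which is the closest work. For smooth monotone operators, gap functions serve as Lyapunov functions of the first-order projected system with a constant step [9, 13]. We know of no published converse to the theorems of [5].

The standard obstruction for non-cocoercive operators is an unconstrained rotation; see Attouch and Maingé [2]. By the observation above, unconstrained examples cannot account for (1.4). Other nonconvergence results concern subgradient dynamics of nonconvex functions [4, 10] and Nesterov's equation with small damping [11].

We borrow several ideas. Defining an operator in response to the queries of an algorithm goes back to Nemirovski and Yudin [8]. Lemma 2.2 uses Minty's extension method [7] and a classical moment inequality. The curve in Lemma 3.1 reuses coordinates across scales, as in Assouad's embedding [1]. Its normal field exploits the phenomenon behind Whitney's example [12].

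### 1.3. Organization of the paper

Section 2 contains the quoted theorems and our tools. Section 3 treats continuous time. Section 4 treats discrete time and can be read independently of Section 3.

## 2. Preliminaries

### 2.1. Monotone operators

An operator is *paramonotone* if $\langle U(a)-U(b),a-b\rangle\ge0$ on its domain, with equality only when $U(a)=U(b)$. The following facts are standard; for the equality case see [5, Lemma 2.2].

**Lemma 2.1.** *The solution set of an admissible problem is closed and convex. If $a$ is a solution and $b\in\Omega$, then $\langle U(b),b-a\rangle\ge0$, with equality only if $b$ is a solution.*

The next lemma lets us specify an operator only on the closure of a trajectory. Let $\mathbb B$ be the closed unit ball.

**Lemma 2.2.** *Let $\mathcal K\subset\mathbb R^d$ be compact and let $V:\mathcal K\to\mathbb B$ be continuous and paramonotone. Then $V$ has a continuous paramonotone extension $\mathbb R^d\to\mathbb B$.*

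*Proof.* For $j\ge1$, compactness gives $m_j\in(0,1]$ such that $\langle V(a)-V(b),a-b\rangle\ge m_j$ whenever $\|V(a)-V(b)\|\ge2^{-j}$. Put
$$\phi(s)=\sum_{j\ge1}\frac{2^{-j}m_j}{8d}(|s|-2^{-j})_+^3,$$
and let $\omega(v)$ be the sum of $\phi$ over the coordinates of $v$. Then
$$\langle V(a)-V(b),a-b\rangle\ge\omega(V(a)-V(b)).\tag{2.1}$$
The function $\omega$ is convex and positive away from $0$. Hence every $\mathbb B$-valued map satisfying (2.1) is paramonotone and continuous.

By Zorn's lemma, it suffices to extend such a map to one more point $a$. By compactness of $\mathbb B$, we need only consider finitely many old points $a_i$, with values $v_i$. We seek $v\in\mathbb B$ at which all the convex functions
$$F_i(v)=\omega(v-v_i)-\langle v-v_i,a-a_i\rangle$$
are nonpositive. By the minimax theorem, it is enough to show $\sum p_iF_i(\bar v)\le0$ for every probability vector $(p_i)$, where $\bar v=\sum p_iv_i$. Now
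$$\sum_ip_i\langle\bar v-v_i,a-a_i\rangle=\frac12\sum_{i,j}p_ip_j\langle v_i-v_j,a_i-a_j\rangle\ge\frac12\sum_{i,j}p_ip_j\,\omega(v_i-v_j).$$
So we need $\mathbb E\phi(\mathsf v-\mathsf v')\ge2\mathbb E\phi(\mathsf v)$ for independent, identically distributed, centered real variables with finitely many values. Since $\phi''$ is convex, so is
$$H(s)=\mathbb E\phi(s-\mathsf v')-\phi(s)=\mathbb E\int_0^1(1-r)(\mathsf v')^2\phi''(s-r\mathsf v')\,dr.$$
Jensen's inequality gives $\mathbb EH(\mathsf v)\ge H(0)=\mathbb E\phi(\mathsf v)$, as required. ∎

### 2.2. Ordinary differential equations

Throughout, $\alpha_0,\alpha_1,\delta>0$ and $\lambda\ge0$ are smooth on $[0,\infty)$. With $a=\alpha_1-\delta\lambda$, the equation in (1.1) reads
$$x''+ax'=\delta(y-u).\tag{2.2}$$
A *trajectory* is a $C^2$ solution on some $[t_0,\infty)$ for which $x(t_0)$ and $x(t_0)+4x'(t_0)/\alpha_1(t_0)$ lie in $\Omega$. These are the initial conditions of [5].

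**Assumption A.** The function $\lambda$ is bounded, $a$ is nonincreasing, $4\delta<\alpha_1^2+2\alpha_1'$, and $2a-C_2\delta\ge C_1$ for some $C_1,C_2>0$. For every $t_0$, the solution of $\gamma'+\alpha_1\gamma=\gamma^2+\delta$ with $\gamma(t_0)=\alpha_1(t_0)/4$ satisfies $\lambda\gamma\le1$ on $[t_0,\infty)$.

**Theorem 2.3** ([5, Theorem 3.4]). *Under Assumption A and (1.3), every trajectory of an admissible problem converges to a solution.*

The definition of a strong solution in [5] also asks that $x''$ be locally absolutely continuous, but the proof of this theorem does not use that. Our trajectory in Section 3 has this extra regularity when $\lambda\equiv0$. For $\lambda>0$ we claim only that it is $C^2$. We make no claim about uniqueness.

### 2.3. Difference equation

**Assumption B.** We have $\beta_0\ge0$, $-1\le\eta\le0$ and $1\le\beta_1\le\beta_1+\xi\le2$. The sequence $\beta_1-\xi\eta$ is nonincreasing. For some $Q_1>0$ and $Q_2\in(0,1)$,
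$$[\beta_1-1+\xi][\beta_1-1+(\eta^2+Q_1)\xi]\le1-Q_2.$$

**Theorem 2.4** ([5, Theorem 4.3]). *Under Assumption B and (1.4), the iterates (1.2) of an admissible problem converge to a solution.*

Under Assumption B, the first and third lines of (1.2) are convex combinations, so all the points lie in $\Omega$. Put $f(n)=w(n)-u(n)$. Nonexpansiveness of $P_\Omega$ gives $\|f\|\le\beta_0\|\hat U(u)\|$ and, for $a\in\Omega$,
$$2\langle f,u-a\rangle\le\|w-a\|^2-\|u-a\|^2\le-2\beta_0\langle\hat U(u),u-a\rangle+\beta_0^2\|\hat U(u)\|^2.\tag{2.3}$$
In the next two lemmas, Assumption B holds and $U$ is an arbitrary map, possibly discontinuous.

**Lemma 2.5.** *Let $\bar\kappa=\sqrt{1-Q_2}$. Then*
$$\|z(n+1)-z(n)\|\le\bar\kappa\|z(n)-z(n-1)\|+\xi(n)\beta_0(n).\tag{2.4}$$
*Moreover, there are points $\zeta(n)\in[z(n-1),z(n)]$ and numbers $\chi(n)\in[(1-\bar\kappa)\xi(n),\xi(n)]$ with*
$$\zeta(n+1)=\zeta(n)+\chi(n)f(n).\tag{2.5}$$

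*Proof.* Put $\kappa=\beta_1-1-\xi\eta\ge0$. By the Cauchy–Schwarz inequality,
$$\kappa^2\le(\beta_1-1+\xi)(\beta_1-1+\eta^2\xi)\le\bar\kappa^2.$$
The recursion (1.2) says
$$z(n+1)-z(n)=-\kappa(n)[z(n)-z(n-1)]+\xi(n)f(n),$$
which gives (2.4). The alternating series $\vartheta(n)=\kappa(n)-\kappa(n)\kappa(n+1)+\cdots$ lies in $[0,\bar\kappa]$ and satisfies $\vartheta(n)=\kappa(n)[1-\vartheta(n+1)]$. Take $\zeta(n)=z(n)-\vartheta(n)[z(n)-z(n-1)]$ and $\chi(n)=[1-\vartheta(n+1)]\xi(n)$. ∎

**Lemma 2.6.** *Let $\Omega$ be compact and let $S\subset\Omega$ be nonempty, closed and convex. Suppose that for each $\epsilon>0$ the function $\langle\hat U(x),x-P_Sx\rangle$ has a positive lower bound on $\{x\in\Omega:\operatorname{dist}(x,S)\ge\epsilon\}$. If $\beta_0\to0$ and $\sum\xi\beta_0=\infty$, then $z(n)-z(n-1)\to0$ and $\operatorname{dist}(z(n),S)\to0$.*

*Proof.* The first claim follows from (2.4), and it implies $\zeta-u\to0$. Let $D(n)=\operatorname{dist}(\zeta(n),S)^2$. Since $I-P_S$ is nonexpansive, (2.5) and (2.3) give
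$$\begin{aligned}D(n+1)-D(n)&\le2\chi\langle f,\zeta-P_S\zeta\rangle+\chi^2\beta_0^2\\&\le-2\chi\beta_0\big[\langle\hat U(u),u-P_Su\rangle-o(1)\big].\end{aligned}$$
Fix $\epsilon>0$. For large $n$, the inequality $D(n)\ge\epsilon$ therefore implies $D(n+1)\le D(n)-c\chi(n)\beta_0(n)$, with $c=c(\epsilon)>0$. Since $\sum\chi\beta_0=\infty$ and $D(n+1)-D(n)\to0$, we get $\limsup D\le\epsilon$. ∎

## 3. Necessary conditions in continuous time

The projected point $y(t)$ will run rapidly around the rough closed curve of the next lemma. We identify $\mathbb R^8$ with $\mathbb C^4$ and write $\Delta$ for the increment between two arguments.

**Lemma 3.1.** *There are $2\pi$-periodic maps $Y,N:\mathbb R\to\mathbb R^8$ and constants $c,C>0$ such that $\|Y\|=1$, $\|N\|\le2$, and $Y$ has a periodic primitive $X$. Moreover, if $r=\operatorname{dist}(\theta'-\theta,2\pi\mathbb Z)$, then:*

*(a) $\|\Delta Y\|+\|\Delta N\|\le Cr^{1/2}$;*

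*(b) $1-Cr\le\langle N(\theta),Y(\theta')\rangle\le1$;*

*(c) $-\langle A\Delta Y+B\Delta N,\Delta X\rangle\ge cBr^2$ whenever $0\le A\le B$.*

*Proof.* Let $n$ be a large even integer and $\epsilon=1/(4n^3)$. Constants in $O(\cdot)$ are absolute. With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb C^3$, put
$$Z_k(\theta)=n^{-k/2}e^{in^k\theta}\mathbf e_{k\bmod3},\qquad Z=\sum_{k\ge1}Z_k,\qquad R=(1-n^{-2}\|Z\|^2)^{1/2},$$
$$Y=(Re^{i\theta},Z/n),\qquad N=Y+\epsilon(ie^{i\theta},0).$$
Since $R$ has period $\pi$, the map $Y$ has mean zero, so its primitive is periodic.

Assume $r>0$. On an interval of length $r$, the oscillation of $Z_k$ is at most
$$n^{-k/2}\min\{2,n^kr\}\le2r^{1/2}n^{-|k-k_0|/2},\qquad k_0=\log_n(1/r).\tag{3.1}$$
Summing over $k$ gives $\|\Delta Z\|=O(r^{1/2})$, and (a) follows.

We claim that $\|\Delta Y\|^2\ge2\epsilon r$. If $r>\pi/n$, the first complex coordinate alone contributes at least $2r^2/\pi^2$, which suffices. Otherwise, choose $k\ge1$ with $\pi/n<n^kr\le\pi$. Then $\|\Delta Z_k\|\ge\frac2\pi n^{k/2}r$. The other terms in the same coordinate contribute at most
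$$2n^{(k-3)/2}r+4n^{-(k+3)/2}=O(n^{-1/2})\,n^{k/2}r.$$
Hence $\|\Delta Z\|^2\ge n^kr^2/4\ge r/(2n)$, which proves the claim. Now (b) follows from the claim, (a), and the identity
$$\langle N(\theta),Y(\theta')\rangle=1-\tfrac12\|\Delta Y\|^2+\epsilon R(\theta')\sin(\theta'-\theta).$$

For (c), we may assume $\theta'=\theta+r$. Define the bilinear form
$$Q(f,g)=\Big\langle\Delta f,\ \frac1r\int_\theta^{\theta'}g-\frac{g(\theta)+g(\theta')}2\Big\rangle.$$
It is bounded by the product of the oscillations of $f$ and $g$. Direct computation shows $Q(f,f)=0$ for $f=e^{i\nu\theta}$. Terms in different coordinates are orthogonal, so (3.1) gives
$$|Q(Z,Z)|\le4r\sum_{|j-k|\ge3}n^{-(|j-k_0|+|k-k_0|)/2}=O(n^{-3/2}r).$$

Next, $\|Z\|^2$ is constant up to $O(n^{-5/2})$. Thus $Re^{i\theta}=R_0e^{i\theta}+g$, where $R_0$ is constant, $g=O(n^{-9/2})$, and $g$ has oscillation $O(n^{-2}r^{1/2})$. This coordinate contributes $O(n^{-4}r)$ to $Q(Y,Y)$. Because $\|Y\|=1$,
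$$\langle\Delta Y,\Delta X\rangle=rQ(Y,Y)=O(n^{-1/2})\,\epsilon r^2.$$
On the other hand,
$$-\langle\Delta(ie^{i\theta},0),\Delta X\rangle=2\sin\frac r2\int_{-r/2}^{r/2}R\Big(\theta+\frac r2+s\Big)\cos s\,ds\ge\frac{r^2}3.$$
For large $n$, these two estimates give (c) with $c=\epsilon/4$. ∎

**Assumption C.** The four coefficients are bounded, $\inf a>0$, and $\alpha_0'\le0$. As $t\to\infty$,
$$\frac{\alpha_0'}{\delta\alpha_0}\to0,\qquad\frac{\delta'}\delta\to0,\qquad\lambda'\to0.$$
Either $\lambda>0$ everywhere or $\lambda\equiv0$.

### 3.1. Theoretical analysis

**Theorem 3.2.** *Let Assumption C hold and let $\int^\infty\delta\alpha_0^2=\infty$. Then there are an admissible problem on a compact set $\Omega\subset\mathbb R^{10}$ and a $C^2$ curve $x:[T,\infty)\to\Omega$ that is a trajectory from every initial time $t_0\ge T$ and has no limit.*

*Proof.* Write points as $(x_1,x_2,x_3)\in\mathbb R^8\times\mathbb R\times\mathbb R$. If $\lambda>0$, take $X,Y,N$ from Lemma 3.1. If $\lambda\equiv0$, take $Y=N=(e^{i\theta},0)$ and $X=-iY$. Set
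$$\mathcal C=\{v\in\mathbb B:\langle N(\theta),v\rangle\le1\ \ \forall\theta\},\qquad\Omega=\{x:0\le x_2\le1,\ x_1\in x_2\mathcal C,\ |x_3|\le1\}.$$
The convex set $\mathcal C$ contains $\frac12\mathbb B$ and every $Y(\theta)$. At a point $(hY(\theta),h,x_3)\in\Omega$, the vector $(N(\theta),-1,0)$ is an outward normal. Let $S=\{0\}\times\{0\}\times[-1,1]$. We construct the trajectory first and the operator afterwards.

**Step 1: The height above $S$.** Put $\varrho(t)=(1+\int_0^t\delta\alpha_0^2)^{-1}$ and $b=\varrho\alpha_0$. Then
$$\varrho\to0,\qquad b'<0,\qquad b'/b=o(\delta),\qquad\int^\infty\delta\alpha_0b=\infty,\qquad\int^\infty\delta=\infty.$$
Fix $c_0>0$ with $c_0\lambda\delta\le\frac12$, and solve $x_2'=c_0\delta(b-x_2)$ with $x_2(0)=2b(0)$. The function $g=x_2/b-1$ satisfies
$$g'=-c_0\delta g-(b'/b)(1+g),$$
so it is positive and tends to $0$. Thus $x_2'<0$, $x_2'=o(\delta b)$, and
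$$x_2''=(\delta'/\delta-c_0\delta)x_2'+c_0\delta b'=o(\delta b).$$
Define $u_2=x_2+\lambda x_2'$ and $y_2=u_2+(x_2''+ax_2')/\delta$. Then $x_2\sim u_2\sim y_2\sim b$. From some time $T_0$ on, $u_2>0$ and
$$u_2'=(1+\lambda'+\lambda\delta'/\delta-c_0\lambda\delta)x_2'+c_0\lambda\delta b'<0.$$

**Step 2: The drift along $S$.** Let $m(t)=\int_t^\infty\exp(-\int_t^sa)\,ds$. This function lies between two positive constants and satisfies $m'=am-1$.

For $0<4s'<s$, rescaled cutoffs give a smooth function $\Gamma_{s',s}\ge0$ that is supported in $[s',s]$, equals the identity on $[2s',s/2]$, and has $\int|\Gamma_{s',s}''|$ bounded by an absolute constant. Put $s_1=u_2(T_0)$. Since $\int^\infty\delta\alpha_0u_2=\infty$, we can choose $s_{j+1}<s_j/4$ successively so that
$$M_j=\int_{T_0}^\infty m\delta\alpha_0\,\Gamma_{s_{j+1},s_j}(u_2)\,dt\ge2^j.$$
Let $\Gamma=\sum_{j\ge1}(-1)^{j+1}\Gamma_{s_{j+1},s_j}/(4M_j)$. Then $\int|\Gamma''|<\infty$ and $\Gamma(0+)=\Gamma'(0+)=0$.

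Solve $x_3''+ax_3'=\delta\alpha_0\Gamma(u_2)$ with zero data at $T_0$. Set $u_3=x_3+\lambda x_3'$ and $y_3=u_3+\alpha_0\Gamma(u_2)$. The forcing tends to zero, so $x_3'\to0$. Also,
$$(x_3+mx_3')'=m\delta\alpha_0\Gamma(u_2),$$
so $x_3+mx_3'$ travels between $0$ and $\frac14$ infinitely often. Hence $x_3$ has cluster set $[0,\frac14]$.

Define
$$G_2=2\varrho+\int_0^{u_2}|\Gamma''|+\Gamma'(u_2)u_3,\qquad G_3=-\Gamma(u_2),$$
$$A=\frac{y_2}{\alpha_0},\qquad B=G_2+\frac{y_2-u_2}{\alpha_0}.$$
All four functions tend to $0$, while $A\sim\varrho$ and $B\ge(2-o(1))\varrho$. Choose $T\ge T_0$ so that on $[T,\infty)$:

- $0<A\le B$, and the four functions are smaller than $\frac1{10}$ in absolute value;
- the second coordinates of $x$, $u$, $y$ and $x+4x'/\alpha_1$ lie in $(0,1]$, and their third coordinates lie in $[-1,1]$.

For $T\le t<s$, the quantity $\Delta G_2\Delta u_2+\Delta G_3\Delta u_3$ is the integral over $h\in[u_2(s),u_2(t)]$ of
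$$2[\varrho(t)-\varrho(s)]+\int_{u_2(s)}^{u_2(t)}|\Gamma''|+[\Gamma'(u_2(t))-\Gamma'(h)]u_3(t)+[\Gamma'(h)-\Gamma'(u_2(s))]u_3(s).$$
The second term dominates the last two. Therefore
$$\Delta G_2\Delta u_2+\Delta G_3\Delta u_3\ge2\Delta\varrho\,\Delta u_2>0.\tag{3.2}$$
The same computation applies if the point at time $s$ is replaced by any point of $S$, with $\varrho=G_2=G_3=0$ there.

**Step 3: The fast oscillation.** Let $\Psi$ be a fundamental $2\times2$ matrix of the scalar equation $v''+\alpha_1v'+\delta v=0$, and let $E=\Psi^{-1}(0,\delta y_2)^\top$. For a smooth decreasing function $\sigma>0$, put $\ell=\sigma^4$, $\theta(t)=\int_T^t\ell^{-1}$, and
$$\Sigma=(1+|E|+|E'|+|E''|)(\sigma+|\sigma'|+|\sigma''|),\qquad\varepsilon(t)=\sup_{s\ge t}\Sigma(s)+\int_t^\infty\Sigma.$$
Take $\sigma(t)=\int_t^\infty(s-t)g_0(s)\,ds$, where $g_0>0$ is smooth, small and rapidly decaying. In this way $\varepsilon$ can be made smaller than any prescribed positive continuous function.

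From now on, constants $c>0$ and constants in $O(\cdot)$ may depend on $t$, locally uniformly, but not on $\sigma$. The phrase "for small $\varepsilon$" imposes a bound of the kind just described. We use it finitely many times.

Define
$$J(t)=\int_t^\infty(E\ell)'X(\theta)\,ds,\qquad\binom{x_1}{x_1'}=\Psi\,[E\ell X(\theta)+J].\tag{3.3}$$
The bracket has derivative $EY(\theta)$. By variation of constants, $x_1$ solves the first component of the equation in (1.1) with $y_1=y_2Y(\theta)$. For $u_1=x_1+\lambda x_1'$ we get
$$u_1'=KY(\theta)+q,\qquad K=\lambda\delta y_2,\qquad q=(1+\lambda'-\lambda\alpha_1)x_1'-\lambda\delta x_1.\tag{3.4}$$
Fix $t$ and write $\mu=\varepsilon(t)\ell(t)^{3/4}$. On $[t,t+1]$ we have
$$\ell,\ \ell',\ J,\ J',\ x_1,\ x_1',\ u_1,\ q=O(\mu),\qquad q'=O(1).\tag{3.5}$$

**Step 4: The operator along the curve.** Let $F=AY(\theta)+BN(\theta)$. If $\lambda\equiv0$, put $\kappa=0$. If $\lambda>0$, put
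$$D=K+\langle N(\theta),q\rangle-u_2',\qquad\kappa=-\langle F,q\rangle/D.$$
For small $\varepsilon$ we have $D\ge K/2$, and so $\kappa=O(\mu)$. Set $V=0$ on $S$, and
$$V(u(t))=\frac{u-y}{\alpha_0}-(B+\kappa)(N(\theta),-1,0)=\Big(\frac{u_1}{\alpha_0}-F-\kappa N(\theta),\ G_2+\kappa,\ G_3\Big).$$
This is well defined because $u_2$ is positive and strictly decreasing.

For small $\varepsilon$, the points $x$, $u$ and $x+4x'/\alpha_1$ lie in $\Omega$. We also have $B+\kappa>0$, $\|V\|\le1$, $u_1\to0$ and $V(u(t))\to0$. Hence $V$ is continuous on the compact set $\mathcal K=S\cup u([T,\infty))$. Since $(N(\theta),-1,0)$ is an outward normal at $y$,
$$P_\Omega\big(u-\alpha_0V(u)\big)=y.\tag{3.6}$$

**Step 5: Paramonotonicity.** Let $I=\langle\Delta V,\Delta u\rangle$, with increments taken between times $t$ and $s=t+\tau$, $\tau>0$. We show that $I>0$ for small $\varepsilon$. Besides the left side of (3.2), $I$ consists of
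$$\langle\Delta V_1,\Delta u_1\rangle+\Delta\kappa\,\Delta u_2.\tag{3.7}$$
In estimates of increments, $\ell$ means $\ell(t)$. We write $r=\operatorname{dist}(\Delta\theta,2\pi\mathbb Z)$ and $W=A(t)\Delta Y+B(t)\Delta N$. For $\tau\le1$, the bound (3.2) is at least $c\tau^2$, and $\Delta F=W+O(\tau)$.

*Case 1: $\tau\ge1$, or the second point lies in $S$.* Here (3.2) is at least
$$2[\varrho(t)-\varrho(t+1)][u_2(t)-u_2(t+1)].$$
The absolute value of (3.7) is at most $4\sup_{[t,\infty)}(|\kappa|+\|u_1\|)$. So $I>0$ for small $\varepsilon$.

*Case 2: $\lambda>0$, $\tau\le1$ and $\Delta\theta\le\pi$.* Since $|(\log\ell)'|=O(\mu)\theta'$, the function $\ell$ varies by at most a factor $2$ on $[t,s]$. Thus $r$ is comparable to $\tau/\ell$. Note also that $\tau^2\le\mu\tau^2/\ell$. Writing $KY(\theta)=K\ell\,(X(\theta))'$ in (3.4) and using (3.5), we get
$$\Delta u_1=K(t)\ell\Delta X+\tau q(t)+O(\mu\tau^2/\ell).$$
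We also have $\Delta u_1=O(\tau)$ and $\langle W,q(t)\rangle=\Delta\langle F,q\rangle+O(\tau)$. Lemma 3.1(c) now yields
$$\langle\Delta(u_1/\alpha_0-F),\Delta u_1\rangle\ge c\tau^2/\ell-\tau\Delta\langle F,q\rangle-O(\mu\tau^2/\ell).\tag{3.8}$$
For $t'\in\{t,s\}$, Lemma 3.1(b) and (3.4) give
$$\langle N(\theta(t')),\Delta u_1\rangle-\Delta u_2=\tau D(t')+O(\tau^2/\ell).$$
Hence the terms of (3.7) containing $\kappa$ add up to $-\tau\Delta(\kappa D)+O(\mu\tau^2/\ell)$. By the definition of $\kappa$, this cancels the middle term in (3.8). Therefore $I\ge(c-O(\mu))\tau^2/\ell>0$.

*Case 3: $\lambda>0$, $\tau\le1$ and $\Delta\theta>\pi$.* The first observation in Case 2, applied up to the time at which the phase has advanced by $\pi$, shows $\tau\ge\ell$. By (3.3) and (3.5),
$$\Delta u_1=K(t)\ell\Delta X+O(\mu\tau),\qquad\|\Delta q\|+\|\Delta(u_1/\alpha_0)\|=O(\ell r+\mu\tau).$$
Together with Lemma 3.1(a), these give
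$$\Delta\kappa=O\big(\mu(r^{1/2}+\tau)\big),\qquad\Delta V_1=-W+O(\tau+\mu r^{1/2}).$$
Using Lemma 3.1(c), $\|\Delta X\|\le r$ and $\ell\le\min\{\tau,\mu\}$, we obtain
$$I\ge c(\ell r^2+\tau^2)-O(\mu r^{1/2}\tau+\mu\tau^2).$$
Moreover,
$$\ell r^2+\tau^2\ge(\ell r^2)^{1/4}(\tau^2)^{3/4}\ge\ell^{3/4}r^{1/2}\tau.$$
Since $\mu=\varepsilon\ell^{3/4}$, it follows that $I>0$ for small $\varepsilon$.

*Case 4: $\lambda\equiv0$ and $\tau\le1$.* Now $X(\theta)=-\ell\,(Y(\theta))'$. Integration by parts gives
$$J=\ell(E\ell)'Y(\theta)+\int_t^\infty\big(\ell(E\ell)'\big)'Y(\theta)\,ds=O(\varepsilon\ell).$$
By (3.3), $u_1'=-\delta y_2\ell^2(Y(\theta))'+O(\varepsilon\ell)$. Integrating by parts on $[t,s]$, we find
$$\Delta u_1=-(\delta y_2)(t)\ell^2\Delta Y+O(\varepsilon\ell\tau).$$
Also $\Delta V_1=-(A+B)(t)\Delta Y+O(\tau)$. Thus, for small $\varepsilon$,
$$I\ge c(\ell^2\|\Delta Y\|^2+\tau^2)-O(\varepsilon\ell\|\Delta Y\|\tau+\varepsilon\tau^2)>0.$$

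The four cases show that $V$ is paramonotone on $\mathcal K$. Let $U$ be its extension from Lemma 2.2. Then $\hat U=U$ and $S\subset\operatorname{Sol}(U,\Omega)$. By (2.2) and (3.6), $x$ is a trajectory from every $t_0\ge T$. By Step 2, it has no limit. ∎

**Corollary 3.3.** *Under Assumptions A and C, every trajectory of every admissible problem, from every initial time, converges to a solution if and only if (1.3) holds.*

*Proof.* By Theorems 2.3 and 3.2, only the case $\int^\infty\delta\alpha_0<\infty$ remains. Take $\Omega=[0,1]$ and $U\equiv\epsilon>0$, so that $0$ is the only solution. Solve $x''+ax'=-\epsilon\delta\alpha_0$ with $x(0)=\frac12$ and $x'(0)=0$. Then $\sup|x'|+\int|x'|=O(\epsilon)$. For small $\epsilon$ the projection is inactive, so $x$ is a trajectory, and it stays above $\frac14$. ∎

### 3.2. Parameter choices

**Proposition 3.4.** *Let $h>2$, $0<s<\frac12$, $s<p<1$ and $q\ge0$. Take*
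$$\alpha_0=(t+1)^{-q},\qquad\alpha_1=h+(t+1)^{-s},\qquad\delta=(t+1)^{-p},$$
*and a constant $\lambda\in[0,\min\{s,2/(h+1)\}]$. All trajectories of all admissible problems converge to solutions exactly when $\frac12(1-p)<q\le1-p$.*

*Proof.* Assumption C is immediate. We have $a'\le0$ because $\lambda p\le s$ and $p>s$. Also $2a-\delta\ge2$ and $4\delta<\alpha_1^2+2\alpha_1'$. The last inequality keeps $\gamma$ below $\alpha_1/2$, so $\lambda\gamma\le1$. Apply Corollary 3.3. ∎

For $\lambda=0$, this shows that the range of $q$ in [5, Proposition 3.5] is exact.

**Remark 3.5.** For $\alpha_1=4$, $\delta=3$ and $\lambda=1$, system (1.1) gives $u'=3(y-u)$, which is the first-order system of [6]. Hence $\int^\infty\alpha_0^2<\infty$ is also necessary for convergence of all solutions of that system, provided $\alpha_0$ is smooth and nonincreasing with $\alpha_0'/\alpha_0\to0$.

## 4. Necessary conditions in discrete time

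### 4.1. Theoretical analysis

**Theorem 4.1.** *Let Assumption B hold, and let $\beta_0$ be nonincreasing with limit $0$. The following are equivalent.*

*(i) Condition (1.4) holds.*

*(ii) For every admissible problem and all starting points, (1.2) converges to a solution.*

*(iii) The same holds for every admissible problem on $[0,1]^3$.*

*Moreover, if $\sum\xi\beta_0^2=\infty$, then for some admissible problem on $[0,1]^3$ and some starting points, the cluster set of the iterates is an entire edge of the cube.*

*Proof.* Theorem 2.4 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

Suppose $\sum\xi\beta_0<\infty$. Take $U\equiv(\epsilon,0,0)$ and $z(0)=z(1)=(1,1,0)$. The solutions form the face $x_1=0$. By (2.5), $\zeta_1(n)\ge1-\epsilon\sum\xi\beta_0\ge\frac12$ for small $\epsilon>0$, so (iii) fails.

It remains to prove the last assertion. Suppose $\sum\xi\beta_0^2=\infty$. Then $\beta_0>0$ and $\sum\xi\beta_0=\infty$. We keep the same starting points and let $S=\{(0,0)\}\times[0,1]$. On the cube, define
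$$\rho(x)=\max\{2x_1-x_2,\,2x_2-x_1\},\qquad g(x)=\begin{cases}(2,-1),&x_1\ge x_2,\\(-1,2),&x_1<x_2.\end{cases}$$
Then $\frac12(x_1+x_2)\le\rho\le2$. The vector $g(x)$ is a subgradient of $\rho$ in the first two variables, and $\langle g(x),(x_1,x_2)\rangle=\rho(x)$.

**Step 1: A sequence of saddle functions.** Fix a smooth function $\varphi$ with $0\le\varphi(r)\le r$, $\varphi=0$ on $[0,\frac12]$, and $\varphi(r)=r$ for $r\ge1$. Let $M=\int|\varphi''|\ge1$. Define $\psi$ by $\psi''=|\varphi''|$ and $\psi(0)=\psi'(0)=0$. Write $\varphi_\epsilon(r)=\epsilon\varphi(r/\epsilon)$, and define $\psi_\epsilon$ likewise. Put
$$\tau_k=k\bmod2,\qquad q_k(s)=2^{-k}(s-\tau_k)^2.$$
Let $\epsilon_{-1}=4$. The numbers $0<\epsilon_k\le\epsilon_{k-1}/2$ will be chosen in Step 3. On $[0,2]\times[0,1]$, define
$$\Phi_0(r,s)=r^2+r[2M-q_0(s)],$$
$$\Phi_{k+1}=\Phi_k+[r-\varphi_{\epsilon_k}(r)](q_k-q_{k+1})+2^{-k}[\psi_{\epsilon_k}(r)-Mr].$$
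The added terms are constant for $r\ge\epsilon_k$. Their sum is convex in $r$, because $|q_k-q_{k+1}|\le2^{-k}$. By induction,
$$\Phi_k=r^2+r[2^{1-k}M-q_k(s)]\qquad\text{for }r\le\epsilon_{k-1}/2,\tag{4.1}$$
and, on the whole rectangle,
$$\partial_r^2\Phi_k\ge2,\qquad2r+2^{-k}\le\partial_r\Phi_k\le4+2M.\tag{4.2}$$
For fixed $r$, the part of $-\Phi_k$ that depends on $s$ is a nonnegative combination of the $q_j$ with total weight $r$. So $|\partial_s\Phi_k|\le2r$, and $\Phi_k$ is strictly concave in $s$ when $r>0$.

With $c=1/(16+6M)$, set
$$U_k(x)=c\big(\partial_r\Phi_k\cdot g(x),\ -\partial_s\Phi_k\big),$$
where the derivatives are evaluated at $(\rho(x),x_3)$. This map is discontinuous, satisfies $\|U_k\|\le1$, and depends only on $\epsilon_0,\dots,\epsilon_{k-1}$.

**Step 2: The run for $U_k$.** By (4.2), $\langle U_k(x),x-P_Sx\rangle\ge2c\rho(x)^2$. Lemma 2.6 therefore gives $\rho(u(n))\to0$.

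This approach to $S$ is slow. One of the first two coordinates of $u(n)-\beta_0(n)U_k(u(n))$ is at least $c2^{-k}\beta_0(n)$. Put $h(x)=x_1+x_2$ and $c_k=\min\{c2^{-k},1/\beta_0(1)\}$. Projection onto the cube acts coordinatewise, so
$$h(w(n))\ge c_k\beta_0(n).$$
The function $h$ is linear, $z(n+1)$ is a convex combination of $z(n-1),z(n),w(n)$, and $\beta_0$ is nonincreasing. By induction, both $h(z(n-1))$ and $h(z(n))$ are at least $c_k\beta_0(n)$. Hence
$$\rho(u(n))\ge\tfrac12c_k\beta_0(n)>0\qquad(n\ge1).\tag{4.3}$$

For large $n$, formula (4.1) applies at $u(n)$. The third coordinate before projection then lies between $u_3(n)$ and $\tau_k$, so
$$f_3(n)=-c2^{1-k}\beta_0(n)\rho(u(n))[u_3(n)-\tau_k].$$
These numbers all have the same sign, because $\tau_k\in\{0,1\}$. Since $\zeta_3$ is bounded, (2.5) and (4.3) imply
$$\sum\xi(n)\beta_0(n)^2|u_3(n)-\tau_k|<\infty.$$
As $\sum\xi\beta_0^2=\infty$, we conclude that $\liminf|u_3(n)-\tau_k|=0$.

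**Step 3: The choice of $\epsilon_k$.** In the run for $U_k$, choose $n_k$, larger than all earlier choices, with $|u_3(n_k)-\tau_k|\le2^{-k}$. By (4.3), we can then choose
$$0<\epsilon_k\le\min\{\epsilon_{k-1}/2,\ \rho(u(1)),\dots,\rho(u(n_k))\}.$$

The differences $\Phi_{k+1}-\Phi_k$ have $C^1$ norm $O(2^{-k})$, so $\Phi_k$ converges in $C^1$ to a function $\Phi$. This limit is strictly convex in $r$, strictly concave in $s$ for $r>0$, and satisfies $\partial_r\Phi\ge2r$. By (4.1), its gradient vanishes on $r=0$.

Define $V$ from $\Phi$ as $U_k$ was defined from $\Phi_k$. Then $\|V\|\le1$, and $V$ vanishes on $S$ and is continuous at each point of $S$. Also $V=U_k$ on $\{\rho\ge\epsilon_k\}$. Hence the run for $V$ agrees with the run for $U_k$ up to time $n_k$, for every $k$.

By Lemma 2.6, this run approaches $S$ with increments tending to zero. Both endpoints of $S$ are cluster points, so its cluster set is $S$.

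**Step 4: Paramonotonicity and continuity.** Take $x,\tilde x$ in the cube. Write $(r,s)=(\rho(x),x_3)$, and mark the corresponding quantities at $\tilde x$ with a tilde. Since $g$ is a subgradient and $\partial_r\Phi\ge0$,
$$c^{-1}\langle V(x)-V(\tilde x),x-\tilde x\rangle\ge(\partial_r\Phi-\partial_r\tilde\Phi)(r-\tilde r)-(\partial_s\Phi-\partial_s\tilde\Phi)(s-\tilde s).$$
The right side is the sum of the nonnegative gaps in four tangent inequalities, for $\Phi(\cdot,s)$, $\Phi(\cdot,\tilde s)$, $-\Phi(r,\cdot)$ and $-\Phi(\tilde r,\cdot)$. So $V$ is monotone.

Suppose the left side is zero. Strict convexity gives $r=\tilde r$. If $r=0$, then $V(x)=V(\tilde x)=0$. If $r>0$, strict concavity gives $s=\tilde s$, and then
$$\langle g(x)-g(\tilde x),(x_1-\tilde x_1,x_2-\tilde x_2)\rangle=0.$$
This product is positive when $x_1\ge x_2$ and $\tilde x_1<\tilde x_2$, and likewise with the roles reversed. So $g(x)=g(\tilde x)$ and $V(x)=V(\tilde x)$. Thus $V$ is paramonotone.

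Finally, the set $\mathcal K=S\cup\{u(n):n\ge1\}$ is compact. Each $u(n)$ is isolated in it, since $0<\rho(u(n))\to0$. Hence $V|_{\mathcal K}$ is continuous. Its extension $U$ from Lemma 2.2 vanishes on $S$, so it defines an admissible problem, and it generates the same iterates. ∎

### 4.2. Problems in the plane

**Theorem 4.2.** *Let Assumption B hold, with $\beta_0\to0$, $\sum\xi\beta_0=\infty$ and $\sum(\xi\beta_0)^2<\infty$. Then (1.2) converges to a solution of every admissible problem on a compact set $\Omega\subset\mathbb R^2$.*

*Proof.* Let $S=\operatorname{Sol}(U,\Omega)$. By Lemma 2.1 and compactness, Lemma 2.6 applies. So $z$, $u$ and $\zeta$ have the same cluster set $\Lambda\subset S$, which is connected. By (2.4), $\|\zeta-u\|$ is square summable. Hence (2.5) gives a summable sequence $s(n)\ge0$ such that, for all $a\in S$,
$$\|\zeta(n+1)-a\|^2\le\|\zeta(n)-a\|^2+2\chi(n)\langle f(n),u(n)-a\rangle+s(n).\tag{4.4}$$

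Suppose first that $S$ contains a disc with center $a$ and radius $r>0$. Lemma 2.1 gives $\langle\hat U(u),u-a\rangle\ge r\|\hat U(u)\|$. By (2.3), $2\langle f,u-a\rangle\le-r\|f\|$ for large $n$. Then (4.4) yields $\sum\chi\|f\|<\infty$, so $\zeta$ converges.

Otherwise $S$ lies in a line. Suppose, for a contradiction, that $\Lambda$ is a nondegenerate segment, and let $a$ be its midpoint. There are two cases.

If $a$ lies in the relative interior of $\Omega$, put $h\equiv0$. For large $n$ with $u(n)$ near $a$, we have
$$\langle f,u-a\rangle=-\beta_0\langle\hat U(u),u-a\rangle\le0.$$

If it does not, then near $a$ the set $\Omega$ coincides with a half-plane whose boundary contains $\Lambda$. Let $e$ be the inward unit normal, and put $h(x)=\langle x-a,e\rangle$, which is nonnegative on $\Omega$. For $x\in\Omega$ near $a$, the point $x-h(x)e$ is a solution. Lemma 2.1 and continuity give $\langle U(x),e\rangle\ge0$. So, for large $n$ with $u(n)$ near $a$,
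$$f=-\beta_0\hat U(u)+\nu e,\qquad0\le\nu\le\beta_0\le1,\qquad\langle f,e\rangle\le0,$$
and $\langle f,e\rangle=-h(u)$ whenever $\nu>0$. Consequently $\langle f,u-a\rangle\le\nu h(u)\le-\langle f,e\rangle$.

In both cases, $E(n)=\|\zeta(n)-a\|^2+2h(\zeta(n))$ satisfies $E(n+1)\le E(n)+s(n)$ whenever $n$ is large and $E(n)$ is small. Since $\liminf E=0$ and $\sum s<\infty$, we get $E\to0$. This contradicts the choice of $\Lambda$. ∎

### 4.3. Non-monotone steps

Seen from a given point, a convex set can cause a large projection error at only a few scales. Steps that sweep through many scales take advantage of this.

**Theorem 4.3.** *There are coefficients satisfying Assumption B, with $\beta_0\to0$ and $\sum\xi\beta_0^2=\infty$, for which (1.2) converges to a solution of every admissible problem in every dimension $d$.*

*Proof.* Take $\beta_1\equiv1$ and $\eta\equiv0$. Divide time into stages $k=1,2,\dots$, where stage $k$ consists of $R_k$ identical blocks of length $2^k$. At the $j$th step of a block, set
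$$\beta_0=2^{-k-j},\qquad\xi=\frac1{2^kR_k\beta_0^2}.$$
Choose $R_k$ so large that $\xi\le2^{-k}$, and that the sum of $\xi\beta_0$ over a block is at most $k^{-2}$ times the smallest $\beta_0$ in that block.

Assumption B holds. Within a stage, the numbers $\xi\beta_0^2$ are equal and add up to $1$. Thus
$$\sum\xi\beta_0\ge\sum\xi\beta_0^2=\infty,\qquad\sum(\xi\beta_0)^2<\infty.$$

**Step 1: The error across scales.** For $x\in\Omega$, $v\in\mathbb B$ and $b>0$, put
$$p=\frac{P_\Omega(x-bv)-x}b,\qquad e(x,v,b)=-\langle v+p,p\rangle.$$
The point $p$ is the projection of $-v$ onto $\Omega_b=(\Omega-x)/b$, a convex set containing $0$. Hence $\|p\|\le1$ and $0\le e\le1$. Nonexpansiveness of $P_\Omega$ gives
$$|e(x,v,b)-e(x',v',b)|\le4\|v-v'\|+6\|x-x'\|/b.\tag{4.5}$$
Let $D(b)=\operatorname{dist}(-v,\Omega_b)^2\in[0,1]$. Since $(1+e)p\in\Omega_{b/2}$,
$$D(b/2)\le\|v+p+ep\|^2\le D(b)-e^2.$$
Summing over dyadic scales, we obtain
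$$\sum_{j\ge1}e(x,v,2^{-j})^2\le1.\tag{4.6}$$

**Step 2: The error along the run.** Let $e(n)=e(z(n),\hat U(z(n)),\beta_0(n))$. Consider a block of stage $k$ whose first iterate is $x$. Take a $k^{-2}$-net of $\mathbb B$ with at most $(3k^2)^d$ points. By (4.5) and the choice of $R_k$, each $n$ in the block satisfies
$$e(n)\le10k^{-2}+e(x,v_n,\beta_0(n))$$
for some $v_n$ in the net. The steps in a block are distinct powers of $2$. By (4.6) and the Cauchy–Schwarz inequality, the mean of $e(n)$ over the block is therefore at most $10k^{-2}+(3k^2)^{d/2}2^{-k/2}$. This bound is summable in $k$, so $\sum\xi\beta_0^2e<\infty$.

**Step 3: Convergence.** Let $a$ be a solution. The projection inequality gives
$$\langle w-z,z-a\rangle\le-\beta_0\langle\hat U(z),z-a\rangle+\beta_0^2e.$$
Consequently,
$$\|z(n+1)-a\|^2\le\|z(n)-a\|^2-2\xi\beta_0\langle\hat U(z(n)),z(n)-a\rangle+2\xi\beta_0^2e+(\xi\beta_0)^2.$$
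Thus $\|z(n)-a\|$ converges for every solution $a$, and $\liminf\langle\hat U(z(n)),z(n)-a\rangle=0$. By Lemma 2.1, some cluster point is a solution. Taking that point as $a$ shows that the whole sequence converges. ∎

### 4.4. Parameter choices

**Proposition 4.4.** *Let $0<p<1$ and $q,c_1,c_2,c_3>0$, and let $\omega>0$ satisfy $\omega^p>1+c_1$ and $\omega^{c_3}>c_2$. Take*
$$\beta_0=(n+\omega)^{-q},\qquad\xi=(n+\omega)^{-p},\qquad\beta_1=1+c_1\xi,\qquad\eta=-c_2(n+\omega)^{-c_3}.$$
*Then (1.2) solves all admissible problems exactly when $\frac12(1-p)<q\le1-p$. It solves all admissible problems on compact planar sets whenever $\frac12<p+q\le1$.*

*Proof.* As in [5], Assumption B holds with $Q_1=1-c_2^2\omega^{-2c_3}$ and $Q_2=1-(1+c_1)\omega^{-p}$. Apply Theorems 4.1 and 4.2. ∎

For example, let $p=\frac12$ and $q=\frac14$, so that $\xi\beta_0=(n+\omega)^{-3/4}$. The direct method with this step solves every admissible problem. Algorithm (1.2) solves every compact planar one, but fails on some problem on the cube.

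## 5. Conclusion

For steps decreasing to zero, the summability conditions of [5] characterize convergence of their algorithm on all continuous paramonotone problems with a solution. They can be weakened on compact planar sets, and suitable non-monotone steps can violate them in every dimension. Under Assumptions A and C, the integral conditions are exact for $C^2$ trajectories, with or without smoothing. We have not determined the exact criterion for arbitrary non-monotone steps, or the smallest dimension in Theorem 3.2.
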